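\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\lp}{\mathsf{lp}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\sopt}{\sigma_{\mathsf{opt}}}
\newcommand{\Alp}{\mathcal{A}_{\mathsf{lp}}}
\newcommand{\Astab}{\mathcal{A}_{\mathsf{st}}}
\newcommand{\Ash}{\mathcal{A}_{\mathsf{shared}}}
\newcommand{\Adi}{\mathcal{A}_{\mathsf{distinct}}}
\newcommand{\Sets}{\mathcal{S}}

\begin{document}

\title{Tight Bounds for Fault Tolerant $k$-Median\\ with Shared Locations or High Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
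\maketitle

\begin{abstract}
In fault-tolerant $k$-median clustering, one opens $k$ centers in a metric space, and each client pays the distance to its $\ell$th nearest center. Kumar and Raichel obtained a constant factor approximation by solving ordinary $\lfloor k/\ell\rfloor$-median and reinforcing each center $\ell$ times. We determine the best possible approximation factor in two settings, and in both it is reached by reinforcement. If centers may share a location, and may be opened at any client, we give a polynomial time $(2+\eps)$-approximation for all $k$ and $\ell$, and prove that a factor of $2-\eps$ is NP-hard. If the centers must be distinct members of a given candidate set, we prove that a factor of $3-\eps$ is NP-hard, which matches a $3$-approximation for bounded $k/\ell$. Both lower bounds exceed the threshold $1+2/e$ of ordinary $k$-median, and they hold already for $k<2\ell$, where the underlying ordinary problem has a single center. For distinct centers and unrestricted $k/\ell$, we improve the factor from $5+8/e+\eps$ to $3+4/e+\eps$, and here a gap remains. The algorithms for unrestricted $k/\ell$ use recent LP rounding theorems for ordinary $k$-median as a black box.
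\end{abstract}

\section{Introduction}

The input to $k$-median clustering is a collection $P$ of clients and a set $F$ of candidate locations in a metric space. One selects $k$ centers from $F$, so as to minimize the total distance from the clients to their nearest centers. Jain \textit{et al.}\ showed that the problem is hard to approximate below $1+2/e\approx 1.736$ \cite{jms}. On the algorithmic side, Li and Svensson reached $1+\sqrt3+\eps$ \cite{ls}, and Cohen-Addad \textit{et al.}\ reached $2+\eps$ \cite{cglss}. Byrka \textit{et al.}\ obtained $2+\eps$, and then $1.9999$, by iterative LP rounding \cite{bghlww,bghlsvww}. A recent manuscript of OpenAI builds on this rounding to get $1+2/e+\eps$ \cite{openai}, matching the lower bound.

\paragraph{Fault-Tolerance.}
If up to $\ell-1$ centers can fail, then a client can only count on its $\ell$th nearest center. Kumar and Raichel \cite{kr} studied the problem of minimizing the sum of these distances, for $F=P$. Their algorithm computes an ordinary clustering with $m=\lfloor k/\ell\rfloor$ centers, and then \emph{reinforces} it by opening the $\ell$ points nearest to each center. They proved that an $a$-approximation in the first step yields a $(1+4a)$-approximation overall. This gave a factor of $12$ at the time. Together with \cite{openai} it gives $5+8/e+\eps\approx 7.94$, the best bound of which we are aware. Mendel and Naor \cite{mn} had earlier considered this objective with a separate value of $\ell$ for each client.

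The same objective arises in committee selection. For $k<2\ell$, Caragiannis \textit{et al.}\ \cite{csv} showed that the favorite committee of some client is within a factor of $3$ of the optimum, and they derived a barrier of $1+2/e$ from maximum coverage. We know of no earlier lower bound that separates the fault-tolerant problem from the ordinary one.

A different line of work charges each client the \emph{sum} of its $\ell$ smallest distances \cite{ss,hhlls}. There one distinguishes the model in which each location holds at most one center from the \emph{placement} model, in which a location can hold several \cite{yc}. We consider both, and call them the \emph{distinct} and the \emph{shared} model. The first is appropriate when locations fail, and the second when individual servers do.

\paragraph{Our Contribution.}
The work of Kumar and Raichel leaves two basic questions. Does fault tolerance make clustering harder to approximate? And is anything lost by restricting attention to reinforced solutions? We show that the answer to the first is yes. For the second, we show that reinforcing a suitably chosen set of $m$ points achieves the best possible factor in each of the first five settings of Table~\ref{tab}.

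\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Model & Restriction & Algorithm & NP-hard below\\
\hline
shared & $P\subseteq F$ & $2+\eps$ & $2$\\
shared & $k<2\ell$ & $2$ & $2$\\
shared & $\ell$ divides $k$ & $1+2/e+\eps$ & $1+2/e$ (known, for $\ell=1$)\\
distinct & $k\le M\ell$, for a constant $M\geq 2$ & $3$ & $3$\\
distinct & $P=F$, $k<2\ell$, $\ell\le\sqrt{|P|}$ & $2+o(1)$\,$^{*}$ & $2$\\
distinct & none & $3+4/e+\eps\approx 4.47$ & $3$\\
\hline
\end{tabular}
\caption{Approximation factors. The starred entry is the one exception to the statement above: it also opens a single group of $\ell$ centers, but picks the group by a linear program and not as the nearest neighbors of a point.}
\label{tab}
\end{table}

The lower bounds of $2$ and $3$ hold for $k<2\ell$. In this range $m=1$, and the ordinary problem is solved by trying every candidate, so the hardness is due to fault tolerance alone. In particular, unless P$=$NP, no polynomial time reduction to ordinary $m$-median can lose less than these factors, even if it is given an exact oracle. The lower bound of $2$ applies to the problem exactly as Kumar and Raichel define it.

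To prove the lower bounds we take $\ell$ slightly larger than $k/2$. A client is then served cheaply only if more centers are near it than far from it. This is a linear inequality with coefficients of both signs, so the budget can express constraints that covering problems cannot. Our reduction is in the tradition of the hardness results for feasible subsystems of inequalities \cite{ak} and for learning halfspaces \cite{fgkp,gr}, and it queries several neighbors of a Label Cover vertex, in the manner of Feige \cite{feige}.

For the algorithms, the obstacle is that an approximation factor for $m$-median gets multiplied by the loss from reinforcement. In the shared model we pay only the larger of the two. A fault-tolerant solution is a \emph{fractional} ordinary solution with fewer than $m+1$ centers. If the last few centers matter little, then convexity lets us give them up and round the LP. If they matter a lot, then the instance is stable, and $m$-median can be solved almost exactly. The approximation scheme for stable instances is due to Awasthi \textit{et al.}\ \cite{abs}, and a split into stable and unstable instances was used in \cite{cglss}. What we add is the comparison with a fractional solution that exceeds the budget.

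We do not settle the distinct model for unrestricted $k/\ell$. Its threshold lies between $3$ and $3+4/e$, and between $2$ and $3+4/e$ when $P=F$.

\paragraph{Organization.}
Section~\ref{sec:prelim} contains the notation and the problem definitions. Section~\ref{sec:algos} describes the algorithms and their two subroutines. The upper and lower bounds are proved in Section~\ref{sec:results}, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}
\label{sec:prelim}

Let $P$ be a multiset of $n$ clients, and let $F$ be a finite set of candidates, in a metric space with rational distance function $\dd$. We write $P\subseteq F$ if every client is located at a candidate, and $P=F$ if there is exactly one client at each candidate and there are no others. For a point $p$ and a multiset $C$, let $\dd_\ell(p,C)$ be the $\ell$th smallest distance from $p$ to $C$, counted with multiplicity, and let $\dd(p,C)=\dd_1(p,C)$. The triangle inequality gives the following.

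\begin{observation}
\label{obs:lip}
For any points $p,q$ and any $C$ with $|C|\ge \ell$, we have $\dd_\ell(p,C)\le \dd(p,q)+\dd_\ell(q,C)$.
\end{observation}

\subsection{Problem Definitions}

\begin{problem}[Fault-tolerant $k$-median]
Given $P$, $F$, and integers $1\le\ell\le k$, choose $k$ centers $C$ from $F$ that minimize
\[
\sum_{p\in P}\dd_\ell(p,C).
\]
In the \emph{shared} model $C$ is a multiset. In the \emph{distinct} model $C$ is a set, and $k\le|F|$.
\end{problem}

The problem in \cite{kr} is the distinct model with $P=F$. We let $\sopt$ denote the optimum in the model under discussion, and we write
\[
k/\ell=m+\theta,\qquad m=\lfloor k/\ell\rfloor,\qquad 0\le\theta<1.
\]
Additional centers never increase the cost, so it suffices to output at most $k$ of them.

\begin{problem}[Ordinary $t$-median]
Given an instance $I$, consisting of clients and candidates in a metric space, and an integer $t\ge1$, choose a set $Q$ of at most $t$ candidates that minimizes $\cost_I(Q)=\sum_p\dd(p,Q)$.
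\end{problem}

Let $\opt_t(I)$ denote this optimum. For real $t\ge1$, let $\lp_t(I)$ be the value of the standard relaxation,
\[
\min\Bigl\{\sum_{p,f}\dd(p,f)\,x_{pf}\;:\;\sum_f x_{pf}=1 \text{ for all } p,\quad 0\le x_{pf}\le y_f,\quad \sum_f y_f\le t\Bigr\}.
\]
Adding the constraints $y_f\le 1$ does not change this value. The function $t\mapsto\lp_t(I)$ is convex and non-increasing, and $\lp_t(I)\le\opt_t(I)$ for integer $t$.

\section{Algorithms}
\label{sec:algos}

Our two main algorithms each compute up to two sets of at most $m$ points, reinforce them, and keep the better result. They use a subroutine $\Alp$ that rounds the LP, and a subroutine $\Astab$ for stable instances. Fix a small rational constant $0<\eta\le1$. Let $c=c(\eta)$ be the constant of Theorem~\ref{thm:round} below, and let $b=\lceil 6(c+1)/\eta\rceil$.

\subsection{Fault-tolerant algorithms}

Let $I_0$ be the ordinary instance with clients $P$ and candidates $F$.

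In the shared model, we reinforce a set $Q\subseteq F$ by placing $\ell$ centers at each of its points. The resulting fault-tolerant cost is $\cost_{I_0}(Q)$. The algorithm $\Ash$ computes $Q_1=\Astab(I_0,m)$ and, if $m>b$, also $Q_2=\Alp(I_0,m-c)$. It returns the cheaper reinforcement.

In the distinct model, let $\rho(q)=\dd_\ell(q,F)$. We reinforce a set of points $Q$ as in \cite{kr}, by opening the $\ell$ candidates nearest to each $q\in Q$. If $C$ is the result, then two applications of Observation~\ref{obs:lip} give
\begin{equation}
\label{eq:reinforce}
\dd_\ell(p,C)\le\dd(p,q)+\rho(q)\le 2\dd(p,q)+\rho(p)\qquad\text{for all } p\in P,\ q\in Q.
\end{equation}
Let $I_1$ be the ordinary instance with clients $P$ that has one candidate for each $q\in P$, attached to $q$ by a pendant edge of length $\rho(q)$. We identify this candidate with $q$, so that
\[
\cost_{I_1}(Q)=\sum_{p\in P}\min_{q\in Q}\bigl(\dd(p,q)+\rho(q)\bigr).
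\]
The algorithm $\Adi$ computes $Q_1=\Astab(I_1,m)$ and, if $m>b$, also $Q_2=\Alp(I_0,m-c)$. It returns the cheaper reinforcement.

All of these sets have at most $m$ points, so at most $m\ell\le k$ centers are opened.

\subsection{The rounding subroutine}

We use the following result as a black box.\footnote{If coincident clients are not permitted, hang each client on its own pendant edge of length $\zeta$. This adds $n\zeta$ to every cost. A nonzero $\sopt$ is at least the smallest positive distance, so for small $\zeta$ the change is absorbed in $\eps$. If $\sopt=0$, then $Q_1$ already has cost zero.}

\begin{theorem}[{\cite[Section 2.2]{openai}}]
\label{thm:round}
Let $\beta=1+2/e$. For every fixed $\eta>0$ there are an integer $c\geq 0$ and a deterministic polynomial time algorithm $\Alp(I,t)$ that, given an ordinary instance $I$ and an integer $t\ge1$, returns at most $t+c$ candidates whose cost is at most $(\beta+\eta)\lp_t(I)$.
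\end{theorem}

Byrka \textit{et al.}\ \cite{bghlsvww} independently prove this statement with $\beta=1.9999$, for a randomized algorithm and its expected cost. Both sources are recent preprints. Our $(2+\eps)$-approximation needs only $\beta\le2$, so either one suffices for it, the second giving a randomized algorithm. The upper bounds that involve $e$ rely on \cite{openai}. The lower bounds, and the upper bounds for bounded $k/\ell$, use neither.

\subsection{The subroutine for stable instances}

If $m\le b$, then $\Astab(I,m)$ finds an optimal solution by exhaustive search. Otherwise, fix rational constants $\alpha>0$ and $0<\xi<1/2$ with
\[
(1+\alpha)^b\le1+\eta
\qquad\text{and}\qquad
\frac{1+2\xi}{1-2\xi}\le1+\alpha,
\]
and let $s=\lceil5/(\xi\alpha)\rceil$. For each $t=m-b+1,\dots,m$, compute a $4$-approximate $t$-median solution $S$, say by local search \cite{arya}. Then consider every nonempty set $H$ of at most $t$ candidates that arises from $S$ by at most $s$ deletions and at most $s$ insertions. Assign each client to its nearest point of $H$, and replace each point of $H$ by the best single candidate for the clients assigned to it. The output is the cheapest set found in this way. The running time is polynomial for fixed $\eta$.

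\section{Results and Analysis}
\label{sec:results}

We analyze the shared model first, and then the distinct model, which reuses most of the argument. The lower bounds follow in Section~\ref{sec:hard}.

\subsection{Analysis for shared locations}

\begin{theorem}
\label{thm:shared}
Fix $\eps>0$. For sufficiently small $\eta$, the polynomial time algorithm $\Ash$ achieves the following approximation factors in the shared model.
\begin{enumerate}
\item[(A)] $2+\eps$, for all $k$ and $\ell$, if $P\subseteq F$.
\item[(B)] $1+2e^{\theta-1}+\eps$, for arbitrary $F$. This is $1+2/e+\eps$ when $\ell$ divides $k$.
\item[(C)] $2$, for arbitrary $F$, if $k<2\ell$.
\end{enumerate}
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:shared}}

The following notation applies in both models. Let $C^*$ be an optimal solution, where centers at the same location are regarded as different objects. For a client $p$, let $N(p)$ be a set of $\ell$ centers of $C^*$ nearest to $p$, and let $r(p)=\dd_\ell(p,C^*)$. Thus $\sopt=\sum_p r(p)$. We prove two claims.

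\begin{claim}
\label{claim:max}
In either model, let $I$ be the instance that is passed to $\Astab$, and suppose that $\opt_m(I)\le3\sopt$. Then $\cost_I(Q_1)\le(1+\eta)\opt_m(I)$, or else $m>b$ and $\cost_{I_0}(Q_2)\le(\beta+\eta)(1+\eta)\sopt$.
\end{claim}

\begin{claim}
\label{claim:exist}
We have $\opt_m(I_0)\le(1+2e^{\theta-1})\sopt\le 3\sopt$. If $P\subseteq F$, or if $k<2\ell$, then $\opt_m(I_0)\le2\sopt$.
\end{claim}

Together the claims bound the cost of the output by
\[
(1+\eta)\max\bigl\{\opt_m(I_0),\ (\beta+\eta)\sopt\bigr\}.
\]
Parts (A) and (B) follow, since $\beta\le2$ and $\beta\le1+2e^{\theta-1}$. In part (C) we have $m=1$, so $\Astab$ is exact, and Claim~\ref{claim:exist} suffices.

For Claim~\ref{claim:max} we need the guarantee of $\Astab$. It is a form of the theorem of Awasthi \textit{et al.}\ \cite{abs}. We include a short proof that allows an arbitrary candidate set.

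\begin{lemma}
\label{lem:stable}
The output of $\Astab(I,m)$ has cost at most $(1+\eta)\opt_m(I)$, or else $m>b$ and $\opt_{m-b}(I)\le(1+\eta)\opt_m(I)$.
\end{lemma}

\begin{proof}
Assume $m>b$, and omit $I$ from the notation. If $\opt_{t-1}\le(1+\alpha)\opt_t$ for all $m-b<t\le m$, then the second alternative holds. Otherwise, let $t$ be the largest value in this range with $\opt_{t-1}>(1+\alpha)\opt_t$. Then $\opt_t\le(1+\alpha)^{b-1}\opt_m$, and it is enough to show that iteration $t$ finds a solution of cost at most $(1+\alpha)\opt_t$. If $\opt_t=0$ then $H=S$ does so. Assume therefore that $\opt_t>0$.

Let $o_1,\dots,o_t$ be optimal centers, with clusters $P_1,\dots,P_t$, and let $L_i$ be the distance from $o_i$ to the nearest other optimal center. Deleting $o_i$ increases the cost by at most $|P_i|L_i$, so $|P_i|L_i>\alpha\opt_t$. Call an index $i$ \emph{good} if
\[
\sum_{p\in P_i}\bigl(\dd(p,o_i)+\dd(p,S)\bigr)\le\xi\alpha\opt_t.
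\]
The left sides add up to at most $5\opt_t$, so at most $s$ indices are not good. For good $i$, let $h_i$ be a point of $S$ nearest to $o_i$. The triangle inequality gives $|P_i|\,\dd(o_i,h_i)\le\xi\alpha\opt_t$. For the other indices let $h_i=o_i$. In both cases,
\[
\dd(o_i,h_i)\le\xi L_i.
\]
The points $h_i$ are distinct, since $h_i=h_j$ with $i\neq j$ would imply $0<\dd(o_i,o_j)\le2\xi\,\dd(o_i,o_j)$. Hence $H=\{h_1,\dots,h_t\}$ shares at least $t-s$ points with $S$, and it is one of the sets that the subroutine considers.

Suppose that a client $p\in P_i$ is assigned to $h_j$, where $j\ne i$. Let $D=\dd(o_i,o_j)$, so that $L_i,L_j\le D$. Then
\[
\dd(p,o_j)\le\dd(p,h_j)+\xi D\le\dd(p,h_i)+\xi D\le\dd(p,o_i)+2\xi D.
\]
Substituting $D\le\dd(p,o_i)+\dd(p,o_j)$ gives $\dd(p,o_j)\le(1+\alpha)\dd(p,o_i)$. So serving the clients of each $h_j$ from $o_j$ costs at most $(1+\alpha)\opt_t$ in total, and the best replacements do at least as well.
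\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:max}]
Suppose the first alternative fails. By Lemma~\ref{lem:stable}, $m>b$ and $\opt_{m-b}(I)\le6\sopt$. In the distinct model we have $\opt_t(I_0)\le\opt_t(I_1)$ for all $t$, because every $q$ has a candidate within distance $\rho(q)$. So in both models,
\[
\lp_{m-b}(I_0)\le6\sopt.
\]
Next, give each center of $C^*$ an opening of $1/\ell$, and assign each client $p$ in equal parts to the centers in $N(p)$. This is a fractional solution with total opening $k/\ell<m+1$, in which $p$ pays at most $r(p)$. Hence
\[
\lp_{m+1}(I_0)\le\sopt.
\]
Let $\lambda=(c+1)/(b+1)\le\eta/6$. We have $m-c=\lambda(m-b)+(1-\lambda)(m+1)$, so by convexity
\[
\lp_{m-c}(I_0)\le6\lambda\sopt+(1-\lambda)\sopt\le(1+\eta)\sopt.
\]
The claim now follows from Theorem~\ref{thm:round}.
\end{proof}

Claim~\ref{claim:exist} starts from a standard greedy packing, which plays the role of the subset lemma of \cite{kr}.

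\begin{lemma}
\label{lem:pack}
There is a set $Q$ of at most $m$ clients such that the sets $N(q)$, for $q\in Q$, are disjoint, and every client $p$ has some $q\in Q$ with $r(q)\le r(p)$ and $\dd(p,q)\le2r(p)$.
\end{lemma}

\begin{proof}
Scan the clients by non-decreasing $r(p)$, and select $p$ if $N(p)$ is disjoint from $N(q)$ for all previously selected $q$. At most $\lfloor k/\ell\rfloor$ clients are selected. Every $N(p)$ meets $N(q)$ for some selected $q$ with $r(q)\le r(p)$, and then $\dd(p,q)\le r(p)+r(q)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:exist}]
Let $Q$ be as in Lemma~\ref{lem:pack}. If $P\subseteq F$, then $Q$ itself is a solution of cost at most $2\sopt$, as in \cite{kr}.

For arbitrary $F$ we sample as Chudak and Shmoys do \cite{cs}. Extend the sets $N(q)$, for $q\in Q$, to $m$ disjoint groups of $\ell$ centers of $C^*$. This leaves $\theta\ell$ centers unused. Pick one center from each group, uniformly and independently. The probability that no picked center is in $N(p)$ is
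\[
\prod_{\text{groups }G}\Bigl(1-\frac{|G\cap N(p)|}{\ell}\Bigr)\le e^{-(1-\theta)}.
\]
Even in that event, if $q$ is the client that Lemma~\ref{lem:pack} provides for $p$, then the center picked from $N(q)$ is within $\dd(p,q)+r(q)\le3r(p)$ of $p$. So $p$ pays at most $(1+2e^{\theta-1})r(p)$ in expectation.

Finally, suppose $k<2\ell$. Any two sets $N(p)$ and $N(q)$ now intersect, so
\begin{equation}
\label{eq:pair}
\dd(p,q)\le r(p)+r(q)\qquad\text{for all }p,q\in P.
\end{equation}
If some $r(q)$ is zero, then $q$ is located at a candidate, and this candidate has cost at most $\sopt$. Otherwise, for $o\in C^*$ let $\tau(o)=\min\{r(q):o\in N(q)\}$, and discard the centers that lie in no set $N(q)$. By \eqref{eq:pair}, $\dd(p,o)\le r(p)+2\tau(o)$ for every $p$.

Pick a single center $o$, with probability proportional to $\tau(o)^{-2}$. Fix $p$, and let $W=\sum_{o\notin N(p)}\tau(o)^{-2}$. The total weight is at least $W+\ell/r(p)^2$. Fewer than $\ell$ centers lie outside $N(p)$, so the Cauchy--Schwarz inequality gives $\sum_{o\notin N(p)}\tau(o)^{-1}\le\sqrt{\ell W}$. Therefore
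\[
\mathbf{E}\bigl[\dd(p,o)\bigr]\le r(p)+\frac{2\sqrt{\ell W}}{W+\ell/r(p)^2}\le2r(p),
\]
by the inequality of arithmetic and geometric means. Summing over $p$ shows that some center has cost at most $2\sopt$.
\end{proof}

Both claims are established, and with them Theorem~\ref{thm:shared}.

\subsection{Analysis for distinct centers}

\begin{theorem}
\label{thm:distinct}
The distinct model admits the following polynomial time approximation factors.
\begin{enumerate}
\item[(A)] $3+4/e+\eps$, for every fixed $\eps>0$ and all $P$, $F$, $k$ and $\ell$.
\item[(B)] $3$, if $k/\ell$ is bounded by a constant.
\item[(C)] $1+n/(n-\ell+1)$, if $P=F$ and $k<2\ell$. This is $2+o(1)$ when $\ell=o(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $C^*$ is a subset of $F$, we have $\rho(p)\le r(p)$ for every client. For $p$ and $q$ as in Lemma~\ref{lem:pack}, it follows that $\dd(p,q)+\rho(q)\le3r(p)$. Hence $\opt_m(I_1)\le3\sopt$. By the first inequality of \eqref{eq:reinforce}, the reinforcement of a set $Q$ of clients costs at most $\cost_{I_1}(Q)$. Solving $I_1$ by exhaustive search therefore proves (B). For $m=1$ this is the bound of \cite{csv}.

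For (A), run $\Adi$ and apply Claim~\ref{claim:max}. In the first alternative, the reinforcement of $Q_1$ costs at most $3(1+\eta)\sopt$. In the second, \eqref{eq:reinforce} shows that the reinforcement of $Q_2$ costs at most
\[
2\cost_{I_0}(Q_2)+\sum_{p\in P}\rho(p)\le\bigl(2(\beta+\eta)(1+\eta)+1\bigr)\sopt.
\]
As $2\beta+1=3+4/e$, it remains to take $\eta$ small.

For (C), solve the linear program that minimizes $\sum_pu_p$ subject to $u\geq 0$ and $u_p+u_q\ge\dd(p,q)$ for all $p,q\in P$. By \eqref{eq:pair}, its value is at most $\sopt$. Open the $\ell$ points with the smallest values $u_p$, and let $u^*$ be the largest of these values. Each client $p$ pays at most $u_p+u^*$, and $(n-\ell+1)u^*\le\sum_pu_p$. The bound follows by summing over $p$.
\end{proof}

\subsection{Lower bounds}
\label{sec:hard}

\begin{theorem}
\label{thm:hard}
For every fixed $\eps>0$, the following tasks are NP-hard, even if $k<2\ell$.
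\begin{enumerate}
\item[(A)] Approximating the shared model, or the distinct model, within $2-\eps$, on instances with $P=F$ and $\ell\le\sqrt n$.
\item[(B)] Approximating the distinct model within $3-\eps$. This holds when $P$ is a set disjoint from $F$, and also when $F$ is the set of client locations and clients may coincide.
\end{enumerate}
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:hard}}

We pass from Label Cover to linear inequalities, then to a set system, and then to a metric.

A Label Cover instance is a bipartite graph $(U,V,E)$ in which all vertices of $U$ have the same degree, together with alphabets $\Sigma_U,\Sigma_V$ and a map $\pi_e:\Sigma_V\to\Sigma_U$ for each edge $e$. A labeling $L$ of the vertices satisfies the edge $e=(u,v)$ if $\pi_e(L(v))=L(u)$.

\begin{theorem}[\cite{almss,raz}]
\label{thm:lc}
For every $\nu>0$ there are alphabets of constant size for which it is NP-hard to distinguish \emph{yes-instances}, where some labeling satisfies all edges, from \emph{no-instances}, where every labeling satisfies at most a $\nu$ fraction of the edges.
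\end{theorem}

Fix a small $\delta>0$ such that $1/\delta$ is an integer. Let $t=4/\delta^3$, and take a Label Cover instance with $\nu=\delta^4/4$. Let
\[
J=\{1,\dots,t\}\times V\times\Sigma_V.
\]

\begin{lemma}
\label{lem:rows}
One can compute in polynomial time a list of rows $g\in\{-1,0,1\}^J$ with the following properties.
\begin{enumerate}
\item[(i)] For a yes-instance, there is an $x^*\in\{0,1\}^J$ with exactly $t|V|$ ones, such that $g\cdot x^*=1$ for at least a $1-\delta$ fraction of the rows.
\item[(ii)] For a no-instance, every $x\in\mathbb{R}_{\ge0}^J$ has $g\cdot x>0$ for at most a $3\delta$ fraction of the rows.
\end{enumerate}
\end{lemma}

\begin{proof}
We describe a random row. Pick $u\in U$ uniformly, and pick $t$ edges $e_i=(u,v_i)$ at $u$, uniformly and independently. Pick a set $T\subseteq\Sigma_U$ that contains each label independently with probability $\delta$. Finally, pick an index $i_0\in\{1,\dots,t\}$ uniformly. The row has the entry
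\begin{itemize}
\item $+1$ at $(i_0,v_{i_0},a)$, for every $a\in\Sigma_V$,
\item $-1$ at $(i,v_i,a)$, for every $i\ne i_0$ and every $a$ with $\pi_{e_i}(a)\in T$,
\end{itemize}
and $0$ elsewhere. We can generate $T$ from a uniformly random map $\Sigma_U\to\{1,\dots,1/\delta\}$. The experiment then has polynomially many equally likely outcomes, and we list one row for each.

For (i), let $L$ satisfy all edges, and put $x^*(i,v,a)=1$ exactly when $a=L(v)$. Then $g\cdot x^*=1$ unless $L(u)\in T$, which has probability $\delta$.

For (ii), fix $x\ge0$. Let $h(i,v)=\sum_ax(i,v,a)$, and let $\mu_{i,v}$ be the distribution on $\Sigma_V$ that is proportional to $x(i,v,\cdot)$. If $h(i,v)=0$, let $\mu_{i,v}$ be uniform. Once the edges are picked, write $h_i=h(i,v_i)$, and let $\phi_i$ be the distribution of $\pi_{e_i}(a)$ for $a$ drawn from $\mu_{i,v_i}$. Then
\begin{equation}
\label{eq:row}
g\cdot x=h_{i_0}-\sum_{i\ne i_0}h_i\,\phi_i(T).
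\end{equation}

We first show that
\begin{equation}
\label{eq:collision}
\mathbf{E}\,\langle\phi_i,\phi_j\rangle\le\nu\qquad\text{for }i\ne j,
\end{equation}
where distributions are viewed as vectors indexed by $\Sigma_U$. Label each $v\in V$ by a sample from $\mu_{i,v}$. Independently, label each $u\in U$ by picking a random edge $e'=(u,v')$ and applying $\pi_{e'}$ to a fresh sample from $\mu_{j,v'}$. The expected fraction of satisfied edges is exactly the left side of \eqref{eq:collision}, and it is at most $\nu$.

Now condition on $u$ and the edges. Let $H$ consist of $\delta t$ indices with the largest values $h_i$, and let $Y=\sum_{i\in H}\phi_i(T)$. If $i_0\notin H$ and $Y\ge1$, then \eqref{eq:row} gives $g\cdot x\le h_{i_0}(1-Y)\le0$. The event $i_0\in H$ has probability $\delta$. Over the choice of $T$, the variable $Y$ has mean $\delta^2t\ge2$, and variance
\[
\delta(1-\delta)\sum_{i,j\in H}\langle\phi_i,\phi_j\rangle\le\delta^2t+\delta\sum_{i\ne j}\langle\phi_i,\phi_j\rangle,
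\]
where the last sum is over all ordered pairs of distinct indices in $\{1,\dots,t\}$. Apply Chebyshev's inequality, and then average over $u$ and the edges using \eqref{eq:collision}. We get
\[
\Pr[Y<1]\le\frac{\delta^2t+\delta t^2\nu}{(\delta^2t/2)^2}=\frac{4}{\delta^2t}+\frac{4\nu}{\delta^3}=2\delta.
\]
Hence $\Pr[g\cdot x>0]\le3\delta$.
\end{proof}

A candidate is either near a client or far from it, and these two options will represent the coefficients $+1$ and $-1$. To represent $0$, we make many copies of a coordinate and put half of them on each side.

\begin{lemma}
\label{lem:sets}
One can compute in polynomial time a set $X$, a list $\Sets$ of subsets of $X$ that is partitioned into pairs, and integers $\ell\le k\le|X|$ with $K:=2\ell-k\ge2$, such that the following hold.
\begin{enumerate}
\item[(i)] For a yes-instance, some $C\subseteq X$ of size $k$ has $|C\cap A|\ge\ell$ for at least a $1-\delta$ fraction of the sets $A\in\Sets$.
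\item[(ii)] For a no-instance and any $w:X\to\mathbb{R}_{\ge0}$, at least a $1-3\delta$ fraction of the pairs $\{A,A'\}$ satisfy $w(A)+w(A')\le w(X)$.
\item[(iii)] For a no-instance and any $w:X\to[0,1]$, at most a $4\delta$ fraction of the sets $A\in\Sets$ satisfy $w(A)-w(X\setminus A)\ge K/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=2^D$ be the smallest power of two with $K-1\ge4|J|^2/\delta$. Let
\[
X=J\times\mathbb{F}_2^D,\qquad k=Kt|V|,\qquad \ell=(k+K)/2.
\]
For each row $g$ of Lemma~\ref{lem:rows}, and each nonzero $y\in\mathbb{F}_2^D$, the list $\Sets$ has a pair $\{A_0,A_1\}$, where
\[
A_\kappa=\{(j,z):g_j=1\}\ \cup\ \{(j,z):g_j=0\text{ and }y\cdot z=\kappa\}.
\]
Given $w$, let $x_j=\sum_zw(j,z)$. Given also a row $g$, let
\[
f(z)=\sum_{j\,:\,g_j=0}w(j,z)
\qquad\text{and}\qquad
\hat f(y)=\sum_z(-1)^{y\cdot z}f(z).
\]
Then
\begin{equation}
\label{eq:diff}
w(A_\kappa)-w(X\setminus A_\kappa)=g\cdot x+(-1)^\kappa\hat f(y).
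\end{equation}

For (i), let $C=\{(j,z):x^*_j=1\}$, and let $w$ be its indicator function. Then $|C|=k$ and $x=Kx^*$. The function $f$ is constant, so $\hat f(y)=0$ for $y\ne0$. Whenever $g\cdot x^*=1$, the difference in \eqref{eq:diff} equals $K$, and so $|C\cap A_\kappa|=(k+K)/2=\ell$.

For (ii), adding \eqref{eq:diff} for $\kappa=0$ and $\kappa=1$ gives $w(A_0)+w(A_1)-w(X)=g\cdot x$. Now apply Lemma~\ref{lem:rows}(ii).

For (iii), we have $0\le f\le|J|$. By Parseval's identity,
\[
\sum_y\hat f(y)^2=K\sum_zf(z)^2\le K^2|J|^2.
\]
So for each row, at most $4|J|^2\le\delta(K-1)$ vectors $y$ have $|\hat f(y)|\ge K/2$. If the difference in \eqref{eq:diff} is at least $K/2$, then $y$ is such a vector or $g\cdot x>0$. These two cases cover at most a $\delta+3\delta$ fraction of $\Sets$.
\end{proof}

All of our metrics consist of \emph{element points}, which are copies of members of $X$, and \emph{set points}, which are copies of members of $\Sets$. An element point and a set point are at distance $1$ if the element belongs to the set, and at distance $3$ otherwise. Two different points of the same kind are at distance $2$. The triangle inequality holds, because two steps of length $1$ lead to a point of the same kind as the start.

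\begin{proof}[Proof of part (A)]
Take one copy of each element. Take equally many copies of each set, so that the number $n_s$ of set points is at least $|X|^2/\delta$. Let $P=F$ consist of all these points, and keep $k$ and $\ell$. Then $\ell\le|X|\le\sqrt n$ and $k\le|X|\le\delta n_s$.

For a yes-instance, open the set $C$ of Lemma~\ref{lem:sets}(i), which is feasible in both models. Its cost is at most
\[
(1+2\delta)n_s+2|X|\le(1+4\delta)n_s.
\]

For a no-instance, consider any multiset of $k$ centers, and let $w$ count the centers at each element point. Define the \emph{charge} of a set $A\in\Sets$ to be
\[
1\ \text{ if } w(A)\ge\ell,\qquad 3\ \text{ if } w(X\setminus A)>k-\ell,\qquad 2\ \text{ otherwise}.
\]
The first two cases are exclusive, as $w(X)\le k$. A copy of $A$ that holds no center has $w(A)$ centers within distance $1$, and $k-w(X\setminus A)$ centers within distance $2$. So it pays exactly the charge of $A$.

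Consider a pair with $w(A)+w(A')\le w(X)$. If $A$ has charge $1$, then
\[
w(X\setminus A')\ge w(A)\ge\ell>k-\ell,
\]
so $A'$ has charge $3$. The same holds with $A$ and $A'$ exchanged, so the average charge of the pair is at least $2$. By Lemma~\ref{lem:sets}(ii), the average charge over $\Sets$ is at least $2-3\delta$. At most $k$ set points hold a center, so the cost is at least
\[
(2-3\delta)n_s-3k\ge(2-6\delta)n_s.
\]
The ratio $(2-6\delta)/(1+4\delta)$ exceeds $2-\eps$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of part (B)]
Let $Z=|\Sets|$. Take one copy of each set and $Z$ copies of each element, and use the parameters $k'=Zk$ and $\ell'=Z\ell$. We first let every point be a candidate. Put one client at each element point, and $W=|X|/\delta$ clients at each set point.

For a yes-instance, open all copies of the elements of $C$. The cost is at most
\[
(1+2\delta)WZ+2Z|X|=(1+4\delta)WZ.
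\]

For a no-instance, consider any $k'$ distinct centers, and let $w$ give the fraction of the copies of each element that are open. Thus $w$ takes values in $[0,1]$. Suppose that the set point of $A$ has $\ell'$ centers at distance less than $3$. Then $w(X\setminus A)\le k-\ell$. At most $Z$ centers are set points, so also $w(A)\ge\ell-1$. Hence
\[
w(A)-w(X\setminus A)\ge K-1\ge K/2.
\]
By Lemma~\ref{lem:sets}(iii), this happens for at most a $4\delta$ fraction of the sets. The cost is therefore at least $3(1-4\delta)WZ$, and the ratio $3(1-4\delta)/(1+4\delta)$ exceeds $3-\eps$ for small $\delta$.

To get an instance in which $P$ is a set disjoint from $F$, let $F$ be the element points, and put a single client at each set point. The same argument gives the bounds $(1+2\delta)Z$ and $3(1-4\delta)Z$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We showed that charging each client for its $\ell$th nearest center raises the approximation threshold of $k$-median. Assuming P$\ne$NP, the threshold is exactly $2$ when centers may share locations and $P\subseteq F$. It is exactly $3$ for distinct centers from a given candidate set when $k\le M\ell$, for any constant $M\ge2$. In both cases it is reached by reinforcing an ordinary clustering. Some questions remain.

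\begin{itemize}
\item Is there a $(3+\eps)$-approximation for distinct centers when $k/\ell$ is unbounded? Is there a $(2+\eps)$-approximation if in addition $P=F$? Our upper bound in both cases is $3+4/e+\eps$.

\item Does $\opt_m(I_0)\le2\sopt$ hold for every candidate set? Claim~\ref{claim:exist} proves this when $m=1$ or $\theta\le1-\ln2$. By Claim~\ref{claim:max}, a proof in general would remove the assumption $P\subseteq F$ from Theorem~\ref{thm:shared}(A).

\item In our reductions $\ell$ grows with the input. What is the threshold of the distinct model for a fixed $\ell$, and in particular for $\ell=2$?
\end{itemize}

\end{document}
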